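\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\K}{\mathcal K}

\title{Sharp Error Limits at Thrust Reversals of Bidirectional Propellers under Bounded Motor Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-pitch propeller has to stop in order to reverse its thrust. Ali, Gabellieri, and Franchi determined which thrust references with isolated zeros of finite order can nevertheless be reproduced exactly. We determine how closely a reference can be followed. Under a torque bound, we give an exact formula for the least thrust error of every continuous reference. We then also bound the $m$-th derivative of the torque, and consider a smooth reference, with a static torque margin and nonzero end values, played at a rate $\Omega\to0$. The least error in the $j$-th integral of the thrust is asymptotic to $C\,\Omega^{p(2m+2+j)/(2m+2-p)}$. Here $p$ is the lowest order of a thrust zero that is below $2m+2$ and not divisible by four, and $C>0$ is the value of a local problem. For $p\le2$, the remaining zeros are arbitrary. For $p\ge3$, we assume monotonicity on each side of each zero, and show that this assumption cannot be dropped. The same law holds for a DC motor under a voltage bound, for which we find all three thrust-error constants in closed form.
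\end{abstract}

\section{Introduction}

Propellers that spin in both directions allow a multirotor to fly inverted~\cite{maier} and to exert forces in every direction without tilting its rotors~\cite{brescianini}. Such maneuvers require thrusts that change sign. Thrust is proportional to $\omega|\omega|$, where $\omega$ is the rotor speed, so at each sign change the motor momentarily has no effect on the thrust derivative.

Ali, Gabellieri, and Franchi~\cite[Theorem~1]{agf} turned this observation into a classification. For references with isolated zeros of finite order, the orders decide whether the reproducing input is bounded and whether it is of class $\mathcal C^m$. In particular, a linear reversal needs unbounded torque. Their revised version adds zeros with finite one-sided orders, and tunes the width of a fixed flattening polynomial for a weighted quadratic cost.

Franchi and Mizzoni~\cite{fm} studied reversals in multirotor allocation and obtained the closest quantitative result that we know. If $|\dot\omega|\le\Lambda$, a crossing of slope at least $a$ forces a normalized thrust error of at least $a^2/(4\Lambda^2)$. A smoothed square root comes within a factor $49/36$ of this bound~\cite[Proposition~9 and Corollary~3]{fm}. This concerns linear crossings, one derivative of the speed, and the error in thrust alone. In analysis, the regularity of exact square roots has been studied since Glaeser~\cite{glaeser,bcp,ks}.

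Several questions remain. A voltage limit constrains the second derivative of the speed, and quadratic and cubic zeros then obstruct reproduction as well. The task output is usually a velocity or a position, in which thrust errors of opposite signs can cancel. Finally, a reference may dwell at zero, be infinitely flat, or have accumulating zeros. This work addresses these questions by computing the distance from a reference to the set of reproducible trajectories.

Our contributions are the following.
\begin{itemize}
\item Under a torque bound, we find the least thrust error of every continuous reference, with drag and asymmetric limits. This gives a reproducibility criterion with no assumption on the zeros; see Theorem~\ref{thm:exact}.
\item For slowly played smooth references, we find the exact leading term of the least error, for every order of input smoothness and every integral of the thrust. One-sided monotonicity at the zeros is assumed only if the leading singular zero has order at least three; see Theorem~\ref{thm:main}, our main result.
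\item We find the worst error that infinitely flat zeros can cause. Along a sequence of rates, it can be arbitrarily close in order to that of a quadratic zero; see item~3 of Theorem~\ref{thm:main}.
\item We transfer the law to a DC motor with bounded voltage and compute five of its constants; see Corollary~\ref{cor:dc}, Proposition~\ref{prop:const}, and Table~\ref{tab}.
\end{itemize}

\section{System Model and Rescaled Form}

\paragraph{1) Propeller dynamics.}
Let $q(\omega):=\omega|\omega|$, with inverse $\sigma(z):=\operatorname{sign}(z)\sqrt{|z|}$. We use the normalized model of~\cite{agf},
\begin{equation}\label{eq:sys}
\dot\omega=u-kq(\omega),\qquad \dot y=q(\omega),\qquad t\in[0,T],
\end{equation}
where $u$ is the motor torque, $k>0$ the drag coefficient, and $y$ the velocity of the driven mass. The desired thrust is a continuous function $f=\dot y_d$. The initial conditions always match the reference: $y(0)=y_d(0)$ and $\omega(0)=\sigma(f(0))$.

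\paragraph{2) Inputs and errors.}
Fix integers $m,j\ge0$ and put $n:=m+1$. Let $\U=\U_0:=[-\underline u,\overline u]$ and, for $m\ge1$, $\U_m:=[-\Lambda,\Lambda]$, where $\underline u,\overline u,\Lambda>0$. An input is \emph{admissible} if $u\in\U$ and $u^{(m)}\in\U_m$ almost everywhere. Derivatives are taken in the sense of distributions, and $\|\cdot\|$ is the supremum norm. With $Ig(t):=\int_0^tg$, define
\begin{equation}\label{eq:E}
E_{m,j}(f):=\inf_{u\ \mathrm{admissible}}\bigl\|I^j\bigl(q(\omega)-f\bigr)\bigr\|.
\end{equation}
Thus $j=0$ measures the thrust error, $j=1$ the output error $y-y_d$, and $j=2$ the position error. The infimum does not change if $u$ is required to be $\mathcal C^\infty$. Indeed, a slight dilation of time about $T/2$ followed by mollification preserves admissibility and approximates $u$ in $L^1$.

\paragraph{3) Slow references.}
For the asymptotic results, let $f_\Omega(t):=F(\Omega t)$ and $T=1/\Omega$, where
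\begin{equation}\label{eq:F}
F\in\mathcal C^\infty([0,1]),\qquad F(0)F(1)\ne0,\qquad -\underline u<kF<\overline u .
\end{equation}
The actuator stays fixed as $\Omega\to0$. The \emph{order} of a zero $\theta$ of $F$ is the least $p$ with $F^{(p)}(\theta)\neq0$, or $\infty$ if there is none. For finite order, put $\alpha_\theta:=F^{(p)}(\theta)/p!$. The order $r$ of~\cite{agf} is $p+1$. We call an order $p$, and a zero of that order, \emph{singular} if
\[
p<2n\quad\text{and}\quad 4\nmid p .
\]
These are exactly the orders for which $\sigma(x^p)$ has no bounded $n$-th derivative near $0$. We call $F$ \emph{tame} if, at each zero, it is monotone on some left neighborhood and on some right neighborhood. This holds if all zeros have finite order. It also allows flat zeros and intervals of zero thrust.

\paragraph{4) Rescaled form.}
For a singular order $p$, set
\[
h:=\Omega^{p/(2n-p)},\qquad \gamma_p:=\frac{p(2n+j)}{2n-p},
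\]
so that $(\Omega h)^p=h^{2n}$ and $h^{2n+j}=\Omega^{\gamma_p}$. The substitution $t=hx$, $\omega=h^nw$, $u=h^m\hat u$, $f_\Omega=h^{2n}\hat f$ turns \eqref{eq:sys} into
\begin{equation}\label{eq:scaled}
w'=\hat u-\hat k\,q(w),\qquad \hat k:=kh^{n+1}.
\end{equation}
Moreover $\hat u^{(m)}(x)=u^{(m)}(t)$, and the error in \eqref{eq:E} is $\Omega^{\gamma_p}$ times its rescaled counterpart. If $x$ is centered at a zero $\theta$ of order $p$, then $\hat f\to\alpha_\theta x^p$ locally uniformly.

This leads to a local problem. For $\alpha\neq0$, a \emph{profile} is a pair $(\psi,Y)$ of functions on $\R$ with
\[
\psi^{(n)}\in\U_m,\qquad Y^{(j)}=q(\psi)-\alpha x^p .
\]
Let $\K_p(\alpha)$ be the infimum of $\|Y\|$ over all profiles. The pair $(\lambda^n\psi(x/\lambda),\lambda^{2n+j}Y(x/\lambda))$ is a profile for $\lambda^{2n-p}\alpha$. Hence $\K_p$ is positively homogeneous of degree $(2n+j)/(2n-p)$. For $\U_m=[-\Lambda,\Lambda]$, rescaling the amplitude as well gives
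\begin{equation}\label{eq:kappa}
\K_p(\alpha)=\kappa_{m,p,j}\,|\alpha|^{\frac{2n+j}{2n-p}}\,\Lambda^{-\frac{2(p+j)}{2n-p}},
\end{equation}
where $\kappa_{m,p,j}$ depends only on its indices.

\section{Optimal Errors and Thrust Reversals}

We use the Landau--Kolmogorov inequality~\cite[Ch.~2]{dl}: on an interval of fixed length,
\begin{equation}\label{eq:LK}
\|g^{(i)}\|\le C\bigl(\|g\|+\|g\|^{1-i/N}\|g^{(N)}\|^{i/N}\bigr),\qquad 0\le i\le N,
\end{equation}
and on a half-line the same holds without the first term. We begin with three lemmas. In the first two, $p$ is singular and $\alpha\ne0$.

\begin{lemma}[Limits are profiles]\label{lem:compact}
Let $w_l,v_l,f_l,Y_l$ be continuous functions on intervals that exhaust $\R$. Suppose that $v_l^{(n)}\in\U_m$, $Y_l^{(j)}=q(w_l)-f_l$, and $\limsup\|Y_l\|\le c<\infty$. Suppose also that, on each interval $[-R,R]$, $f_l\to\alpha x^p$ uniformly and $\|v_l-w_l\|\le o(1)\|w_l\|$. Then there is a profile with $\|Y\|\le c$.
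\end{lemma}

\begin{proof}
Let $N_l$ be the norm of $w_l$ on $[-R,R]$, and suppose that $N_l\to\infty$ along a subsequence. By \eqref{eq:LK} and the Arzel\`a--Ascoli theorem, a further subsequence of $v_l/N_l$ converges uniformly. Then $w_l/N_l$ has the same limit $g$, so $\|g\|=1$. But $q(w_l/N_l)=(Y_l^{(j)}+f_l)/N_l^2\to0$ as distributions, a contradiction.

Thus $w_l$ is locally bounded. Along a subsequence, $v_l$ and $w_l$ converge locally uniformly to some $\psi$ with $\psi^{(n)}\in\U_m$, and $Y_l$ has a weak-$*$ limit $Y$ with $\|Y\|\le c$. The equation for $Y_l$ passes to the limit.
\end{proof}

\begin{lemma}[Profiles that rejoin the reference]\label{lem:profile}
We have $0<\K_p(\alpha)<\infty$. For every $\mu\in(0,1)$, there is a profile such that $Y$ has compact support,
\[
\psi^{(n)}\in\mu\U_m,\qquad\text{and}\qquad \|Y\|\le\mu^{-4(p+j)/(2n-p)}\K_p(\alpha).
\]
\end{lemma}

\begin{proof}
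Let $\psi_0:=\sigma(\alpha x^p)$, and note that $\psi_0^{(n)}\to0$ at infinity. The dilation
\begin{equation}\label{eq:dilate}
(\psi,Y)\mapsto\bigl(\lambda^{p/2}\psi(x/\lambda),\ \lambda^{p+j}Y(x/\lambda)\bigr)
\end{equation}
preserves the equation for $Y$ and multiplies the values of $\psi^{(n)}$ by $\lambda^{p/2-n}$.

Take a smooth $\psi$ equal to $\psi_0$ for $|x|\ge1$. Let $Y_0$ be the $j$-fold primitive of $q(\psi)-\alpha x^p$ that vanishes for $x\le-1$. For $x\ge1$, it is a polynomial of degree less than $j$. Cutting it off at scale $R$ on $[R,2R]$ gives a compactly supported $Y$ with $Y^{(j)}=O(1/R)$ there. For large $R$, the function $\sigma(\alpha x^p+Y^{(j)})$ is therefore smooth, with bounded $n$-th derivative. After a dilation it is a profile, so $\K_p(\alpha)<\infty$. By Lemma~\ref{lem:compact}, the infimum is attained. It is positive, since $Y=0$ would force $\psi=\psi_0$ and $p$ is singular.

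Now dilate a minimizer so that $\psi^{(n)}\in\mu^2\U_m$. Its norm $\|Y\|$ is then the stated bound. It remains to cut off $Y$. We treat $x\to+\infty$ with $\alpha>0$; the other cases are symmetric. Put $d:=\psi-\psi_0$ and $e:=Y^{(j)}$, so that
\[
e=2d\int_0^1|\psi_0+\tau d|\,d\tau .
\]

We claim that $d\to0$. Otherwise there are $R_l\to\infty$ such that the norms $N_l$ of $d$ on $[R_l,R_l+1]$ stay away from zero. Since $d^{(n)}$ is bounded, we may assume that $d(R_l+\cdot)/N_l\to d_*$ uniformly on $[0,1]$, with $\|d_*\|=1$, and that $N_l/(N_l+\psi_0(R_l))\to\beta$. Then, uniformly,
\[
\frac{e(R_l+\cdot)}{N_l(N_l+\psi_0(R_l))}\to2d_*\int_0^1|1-\beta+\tau\beta d_*|\,d\tau\not\equiv0 .
\]
But the left side tends to zero as a distribution, because $Y$ is bounded. This proves the claim.

By \eqref{eq:LK}, $d^{(i)}\to0$ for all $i<n$. For large $x$ we have $e=2\psi_0d+d^2$, and Leibniz' rule gives
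\begin{equation}\label{eq:ed}
e^{(i)}/(2\psi_0)=(1+o(1))\,d^{(i)}+o(1),\qquad 0\le i\le n .
\end{equation}
This uses only that $d$ and its derivatives of order less than $i$ tend to zero. By \eqref{eq:ed} and \eqref{eq:LK}, $Y^{(i)}=o(\psi_0)$ for all $i<n+j$.

Let $\chi$ be a translate of a fixed smooth function, decreasing from $1$ to $0$ on $[R,R+1]$. Set
\[
\tilde e:=(\chi Y)^{(j)},\qquad \tilde\psi:=\sigma(\alpha x^p+\tilde e),\qquad \tilde d:=\tilde\psi-\psi_0 .
\]
On $[R,R+1]$, as $R\to\infty$, we have $\tilde e^{(i)}=\chi e^{(i)}+o(\psi_0)$ for $i\le n$. In particular $\tilde d=o(1)$. Applying \eqref{eq:ed} to $(\tilde e,\tilde d)$ for $i=1,\dots,n$ in turn yields $\tilde\psi^{(n)}=\chi\psi^{(n)}+o(1)$. Hence $\tilde\psi^{(n)}\in\mu\U_m$ for large $R$, while $|\chi Y|\le|Y|$.
\end{proof}

The next estimates are classical in substance. The first is a local form of the inequality in~\cite{glaeser}; for the second, compare~\cite{ks}.

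\begin{lemma}[Derivatives near a zero]\label{lem:flat}
Let $F$ satisfy \eqref{eq:F} and let $F(\theta_0)=0$.
\begin{enumerate}
\item[(a)] If $F$ has no zero of order one and $|F''(\theta_0)|<\eta$, then $F'^2\le2\eta|F|$ near $\theta_0$.
\item[(b)] If $F$ is tame and $\theta_0$ has order at least $N$, then $|F^{(i)}|\le C|F|^{1-i/N}$ near $\theta_0$, for $0\le i<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $F'$ vanishes at all zeros, so $|F|$ has an $\eta$-Lipschitz derivative near $\theta_0$. From a point $\theta$ close to $\theta_0$, take a step of length $|F'(\theta)|/\eta$ in the direction in which $|F|$ decreases. This gives $0\le|F(\theta)|-F'(\theta)^2/(2\eta)$.

For (b), let $\theta>\theta_0$ and replace $F$ by zero to the left of $\theta_0$. On $(-\infty,\theta]$, the resulting function has a bounded $N$-th derivative and, by monotonicity, norm $|F(\theta)|$. Apply \eqref{eq:LK} on this half-line. The case $\theta<\theta_0$ is symmetric.
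\end{proof}

We first treat a torque bound alone. A \emph{rising arc} is a solution $z:[s,t]\to\R$ of $\dot z=\overline u-kq(z)$, with $0\le s\le t\le T$. A \emph{falling arc} is defined in the same way with the input $-\underline u$. Their \emph{margins} are, respectively,
\[
\min\{q(z(s))-f(s),\ f(t)-q(z(t))\},\qquad
\min\{f(s)-q(z(s)),\ q(z(t))-f(t)\}.
\]
For an arc that leaves the initial state, that is, $s=0$ and $z(0)=\sigma(f(0))$, the first entry of the minimum is omitted. A positive margin means that the reference overtakes a rotor under full torque.

\begin{theorem}[Exact error under bounded torque]\label{thm:exact}
Let $f:[0,T]\to\R$ be continuous.
\begin{enumerate}
\item \textbf{Least error.} The infimum $E_{0,0}(f)$ is attained, and equals the supremum of the margins of all rising and falling arcs.
\item \textbf{Reproducibility.} An input with values in $\U$ reproduces $f$ iff, on $\{f\ne0\}$, $f$ is locally absolutely continuous and $\dot f/(2\sqrt{|f|})+kf\in\U$ almost everywhere.
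\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, let $D\ge0$ be the supremum of the margins. Suppose that a trajectory has an error smaller than the margin of a rising arc $z$. Then $\omega(s)\le z(s)$ and $\omega(t)>z(t)$, contrary to the comparison principle for scalar equations. Falling arcs are symmetric, so $D\le E_{0,0}(f)$.

For the converse, we propagate reachable intervals, as is done in path parameterization~\cite{pham}. Put $L:=\sigma(f-D)$ and $H:=\sigma(f+D)$ on $(0,T]$, and $L(0)=H(0):=\sigma(f(0))$. Let $\Phi^+$ and $\Phi^-$ be the flows for the inputs $\overline u$ and $-\underline u$. For $s<t$,
\begin{equation}\label{eq:two}
\Phi^+_{t-s}(H(s))\ge L(t),\qquad \Phi^-_{t-s}(L(s))\le H(t).
\end{equation}
For $s=0$, this follows from the definition of $D$. For $s>0$, a violation would give a margin above $D$ to an arc that starts slightly above $H(s)$ or slightly below $L(s)$.

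Take a grid $0=t_0<\dots<t_N=T$. The speeds reachable at $t_l$, subject to $L\le\omega\le H$ at $t_0,\dots,t_l$, form the nonempty interval
\[
\Bigl[\max_{i\le l}\Phi^-_{t_l-t_i}(L(t_i)),\ \min_{i\le l}\Phi^+_{t_l-t_i}(H(t_i))\Bigr].
\]
This follows by induction. The flows are increasing maps, one step takes an interval $[a,b]$ onto $[\Phi^-(a),\Phi^+(b)]$, and this image meets the next interval $[L,H]$ by \eqref{eq:two}.

The resulting trajectories are uniformly bounded and uniformly Lipschitz. As the mesh tends to zero, a subsequence converges to some $\omega$ with $L\le\omega\le H$. The difference quotients of $\omega+kIq(\omega)$ lie in $\U$, so $\omega$ comes from an admissible input. Its error is at most $D$.

For item 2, necessity follows from $\omega=\sigma(f)$. Conversely, the condition makes $\sigma(f)$ Lipschitz on the components of $\{f\neq0\}$, with a common constant. Since $\sigma(f)$ is continuous and vanishes elsewhere, it is Lipschitz on $[0,T]$. Its derivative vanishes almost everywhere on $\{f=0\}$, where the input is therefore $0\in\U$.
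\end{proof}

We now state the main result.

\begin{theorem}[Sharp error law]\label{thm:main}
Let $m,j\ge0$, let $F$ satisfy \eqref{eq:F}, and write $E(\Omega):=E_{m,j}(f_\Omega)$.
\begin{enumerate}
\item \textbf{No singular zero.} Suppose that $F$ has no singular zero, and that $m=0$ or $F$ is tame. Then, for all small $\Omega$, an admissible input reproduces $f_\Omega$ exactly.
\item \textbf{Singular zeros.} Suppose that $F$ has a singular zero, and let $p$ be the least order of such a zero. If $p\le2$ or $F$ is tame, then
\begin{equation}\label{eq:law}
\lim_{\Omega\to0}\Omega^{-\gamma_p}E(\Omega)=\max_\theta\K_p(\alpha_\theta)\in(0,\infty),
\end{equation}
where $\theta$ ranges over the zeros of order $p$.
\item \textbf{Flat zeros.} Let $m\ge1$. If $F$ has no zero of order at most two, then $E(\Omega)=o(\Omega^{\gamma_2})$. Conversely, let $\varphi(\Omega)>0$ tend to zero as $\Omega\to0$. There is an $F$ satisfying \eqref{eq:F}, whose only zero is a reversal of infinite order, such that $E(\Omega)\ge\varphi(\Omega)\,\Omega^{\gamma_2}$ along a sequence $\Omega\to0$.
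\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, it suffices to show that $\sigma(F)$ has a bounded $n$-th derivative. The reproducing input is then $kf_\Omega+O(\Omega)$, and its $m$-th derivative is $O(\Omega^m)$. For $m=0$, Lemma~\ref{lem:flat}(a) shows that $\sigma(F)$ is Lipschitz. Let $F$ be tame. Near a zero whose order is a multiple of four, $\sigma(F)$ is smooth. Every other zero has order at least $2n$. Near it, Lemma~\ref{lem:flat}(b) with $N=2n$ and the chain rule give $|\sigma(F)^{(i)}|\le C|F|^{1/2-i/(2n)}$ for $i\le n$, wherever $F\neq0$. So the derivatives of order less than $n$ extend continuously by zero, and the $n$-th is bounded.

For item 2, note that zeros can accumulate only at zeros of infinite order. For each $\eta>0$, the set $Z_\eta$ of zeros of order $p$ with $|F^{(p)}|\ge\eta$ is therefore finite. By homogeneity of $\K_p$, the maximum in \eqref{eq:law} exists. We prove the limit in four steps.

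\smallskip\noindent\emph{Step 1: lower bound.}
Every admissible trajectory satisfies $|\omega|\le W:=(\max\{\underline u,\overline u\}/k)^{1/2}$. Let $\theta$ be a zero of singular order $p$, let $\mathcal N$ be an interval around it, and let $c<\K_p(\alpha_\theta)$. We claim the following.
\begin{quote}
$(*)$ For all small $\Omega$ and every solution with admissible input and $|\omega|\le W$, every $j$-fold primitive of $q(\omega)-f_\Omega$ exceeds $c\,\Omega^{\gamma_p}$ in modulus somewhere on $\{\Omega t\in\mathcal N\}$.
\end{quote}
Suppose that this fails along a sequence $\Omega\to0$. Use \eqref{eq:scaled} centered at $\theta$, and put $v:=w+\hat k\int_0^xq(w)$. Then $v^{(n)}=\hat u^{(m)}\in\U_m$. Since $\hat k|w|\le kWh$, we have $\|v-w\|\le kWhR\,\|w\|$ on $[-R,R]$. Lemma~\ref{lem:compact} gives a profile of norm at most $c$, a contradiction.

\smallskip\noindent\emph{Step 2: a speed template.}
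We prove the upper bound in \eqref{eq:law} for a singular order $p$ under either of two assumptions:
\begin{itemize}
\item[(A)] $p\le2$ and no zero has order less than $p$;
\item[(B)] $F$ is tame and no singular zero has order less than $p$.
\end{itemize}
If no zero has order $p$, the maximum is read as $0$. We choose parameters $\mu,s,\delta,\eta\in(0,1)$ in this order, and then let $\Omega\to0$. Terms $o(1)$ are uniform in $x\in[0,1/(\Omega h)]$.

Under (B), only finitely many zeros have finite order, because the zero set is locally an interval or a point. In that case we take $\eta$ so small that $Z_\eta$ contains all zeros of order $p$. Let $Z'$ be the set of zeros of order less than $p$. It is empty under (A). Under (B) it is finite, and its orders are multiples of four. Surround the points $\theta\in Z_\eta\cup Z'$ by disjoint closed intervals $\mathcal N_\theta$ that contain no other zero. We define a function $w_0(x)$ according to the location of $\Omega hx$.

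\emph{(i) On $\mathcal N_\theta$ with $\theta\in Z_\eta$.} Write $F(\theta+\tau)=\alpha_\theta\tau^pg(\tau)^2$, with $g$ smooth and positive and $g(0)=1$. Take $(\psi_\theta,Y_\theta)$ from Lemma~\ref{lem:profile}, and set
\[
w_0:=\psi_\theta(\xi)\,g(\Omega h\xi),\qquad \xi:=x-\theta/(\Omega h).
\]
Then $q(w_0)-\hat f=Y_\theta^{(j)}(\xi)\,g(\Omega h\xi)^2=Y_\theta^{(j)}(\xi)+o(1)$. We have $|\psi_\theta^{(i)}|\le C(1+|\xi|)^{p/2-i}$ for $i\le n$, and $\Omega h(1+|\xi|)$ is bounded. Since $p/2-n\le-1/2$, Leibniz' rule gives
\[
|w_0^{(n)}-\psi_\theta^{(n)}|\le C\,\Omega h\,(1+|\xi|)^{p/2-n+1}\le C\sqrt{\Omega h}.
\]

\emph{(ii) On $\mathcal N_\theta$ with $\theta\in Z'$.} Here $\sigma(F)$ is smooth. Set $w_0:=\sigma(\hat f)$, so that $w_0^{(n)}=O(\Omega^n)$.

\emph{(iii) Elsewhere.} We smooth the square root, as in~\cite{fm}. Let $\sigma_\delta$ be smooth, odd, increasing, and equal to $\sigma$ outside $[-\delta,\delta]$. Then $|q(\sigma_\delta(z))-z|\le\delta$ and $|\sigma_\delta^{(l)}(z)|\le C_\delta(1+|z|)^{1/2-l}$ for $l\le n$. Set $w_0:=\sigma_\delta(\hat f)$.

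Each zero in this region has a neighborhood on which
\begin{equation}\label{eq:G}
|F^{(p)}|\le2\sqrt\eta,\qquad |F^{(i)}|\le2\sqrt\eta\,|F|^{1-i/p}\quad(1\le i<p).
\end{equation}
The first bound holds by continuity. The second follows from Lemma~\ref{lem:flat}(a) under (A), and from Lemma~\ref{lem:flat}(b) with $N=p+1$ under (B). Since $\hat f^{(i)}=(\Omega h)^{i-p}F^{(i)}$, for small $\Omega$ the whole region satisfies
\[
|\hat f^{(i)}|\le2\sqrt\eta\,(1+|\hat f|)^{1-i/(2n)},\qquad 1\le i\le n .
\]
Indeed, on those neighborhoods this follows from \eqref{eq:G} if $i\le p$, and from $\Omega h\to0$ if $i>p$. Outside them, $|F|$ is bounded below, and $|\hat f^{(i)}|/|\hat f|^{1-i/(2n)}=O(\Omega^i)$.

Each term of $w_0^{(n)}$ is a multiple of $\sigma_\delta^{(l)}(\hat f)\hat f^{(i_1)}\cdots\hat f^{(i_l)}$ with $i_1+\dots+i_l=n$. The powers of $1+|\hat f|$ cancel, so $|w_0^{(n)}|\le C_\delta\sqrt\eta$. We choose $\eta$ so small that $w_0^{(n)}\in\mu\U_m$.

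For each $c>0$ and small $\Omega$, all three definitions give
\begin{equation}\label{eq:away}
w_0=\sigma(\hat f)\quad\text{and}\quad w_0^{(n)}=O(\Omega^n)\qquad\text{where }|F|\ge c .
\end{equation}
In particular, they agree near the ends of the intervals $\mathcal N_\theta$. Let $Y_*$ be the sum over $Z_\eta$ of the translated functions $Y_\theta$, whose supports are disjoint, and let $e_*:=Y_*^{(j)}$. For small $\Omega$, we have shown that
\begin{equation}\label{eq:template}
w_0^{(n)}\in\mu\U_m+o(1),\qquad |q(w_0)-\hat f-e_*|\le\delta .
\end{equation}

\smallskip\noindent\emph{Step 3: cancelling the accumulated error.}
The residual in \eqref{eq:template} could accumulate over the long horizon. Also, the drag $q(w_0)$ need not have $m$ bounded derivatives, so the input cannot simply cancel it. One correction deals with both points.

We apply $\hat u:=v'+\hat k\hat f$, for a function $v$ with $v(0)=w(0)$. With $e:=q(w)-\hat f$ and $z:=Ie$, equation \eqref{eq:scaled} becomes
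\[
w=v-\hat kz,\qquad z'=q(v-\hat kz)-\hat f .
\]
Since $q$ is increasing, $|z|'\le|q(v)-\hat f|$ almost everywhere.

Divide the $x$-axis into unit cells. On each complete cell, take $v:=w_0+\chi P$. Here $\chi$ is a translate of a fixed nonzero smooth bump, with $0\le\chi\le1$ and support inside the cell. The polynomial $P$ has degree at most $j$ and, with norms taken on the cell,
\[
\|P\|\le\varrho:=s/(1+M),\qquad M:=\|w_0\| .
\]
On a final incomplete cell, take $P=0$. In all cases $|q(v)-q(w_0)|\le2s$. We choose the polynomials successively so that, on each complete cell, $e-e_*$ is orthogonal to all polynomials of degree at most $j$.

Suppose that this has been done on the preceding cells. Then $z=Ie_*$ at the start of the current cell. Hence $z$ is bounded on that cell, uniformly in $\Omega$, in $P$, and in the cell. As $v=O(h^{-n})$, we get $|q(w)-q(v)|\le\hat k|z|(2|v|+\hat k|z|)=O(h)$. For small $\Omega$, therefore,
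\begin{equation}\label{eq:res}
\bigl|e-e_*-\bigl(q(v)-q(w_0)\bigr)\bigr|\le2\delta .
\end{equation}

Now let $\|P\|=\varrho$. The inequality $b\,(q(a+b)-q(a))\ge\frac14b^2(|a|+|b|)$ gives
\[
\int P\bigl(q(v)-q(w_0)\bigr)\ge\frac14\int\chi P^2\bigl(|w_0|+\chi|P|\bigr)\ge c_1\varrho^2\bigl((M-C_1)_++\varrho\bigr)\ge c_0s^2\varrho .
\]
For the second inequality, $w_0$ is within a constant of its Taylor polynomial $Q$ of degree $n-1$. By compactness of unit spheres, $\int\chi P^2|Q|$ and $\int\chi^2|P|^3$ are at least positive multiples of $\|P\|^2\|Q\|$ and $\|P\|^3$. For the third, use $\varrho\ge s/(2C_1+2)$ if $M\le2C_1+1$, and $\varrho(M-C_1)\ge s/2$ otherwise. The positive constants $c_0,c_1,C_1$ depend only on $n$, $j$, and $\U_m$.

Choose $\delta<\min\{s,c_0s^2/2\}$. By \eqref{eq:res}, $\int P(e-e_*)>0$ whenever $\|P\|=\varrho$. Consider the continuous map that sends $P$ to the $L^2$-projection of $e-e_*$ onto the polynomials of degree at most $j$. Its linear homotopy to the identity has no zero on this sphere. By the Brouwer degree, the map has a zero in the ball. This completes the induction.

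By orthogonality, completed cells contribute nothing to $I^j(e-e_*)$ at later points. Also $|e-e_*|\le2s+2\delta\le4s$ and $I^je_*=Y_*$. Hence
\begin{equation}\label{eq:upper}
\|I^je\|\le\mu^{-4(p+j)/(2n-p)}\max_\theta\K_p(\alpha_\theta)+4s .
\end{equation}

\smallskip\noindent\emph{Step 4: admissibility.}
The physical input is $u=h^mv'+kf_\Omega$. We have $|v^{(n)}-w_0^{(n)}|\le Cs$, with $C$ depending only on $n$ and $j$.

Let $m\ge1$. Then $u^{(m)}=v^{(n)}+O(\Omega^m)$ lies in $\U_m$ by \eqref{eq:template}, if $s$ is small in terms of $\mu$. The function $t\mapsto h^nv(t/h)$ has a bounded $n$-th derivative and equals $\sigma(f_\Omega)+o(1)$. Its oscillation on unit time intervals thus tends to zero. Since $n\ge2$, \eqref{eq:LK} shows that its derivative $h^mv'$ tends to zero uniformly. Hence $u\in\U$ by \eqref{eq:F}.

Let $m=0$, so that $u=v'+kf_\Omega$. Where $|F|<c$, \eqref{eq:template} gives $u\in\U$ if $c$ and $s$ are small in terms of $\mu$. Where $|F|\ge c$, \eqref{eq:away} gives $|u-kf_\Omega|\le Cs+o(1)$. So $u\in\U$ if $s$ is also small in terms of the margin in \eqref{eq:F}.

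Letting $s\to0$ and then $\mu\to1$ in \eqref{eq:upper} proves the upper bound. With Step~1, this proves item~2.

\smallskip
For item 3, the first statement is the upper bound under (A) with $p=2$. For the second, we lift double zeros slightly, following the idea of Glaeser's example~\cite{glaeser}. With $\tau:=\theta-1/2$, let
\[
F_0:=-A\,e^{-1/|\tau|}\quad(\tau<0),\qquad F_0:=A\,e^{-1/\tau}\sin^2(1/\tau)\quad(\tau>0),\qquad F_0(1/2):=0,
\]
where $A>0$ is small enough for \eqref{eq:F}. The points $\theta_l:=1/2+1/(l\pi)$, $l\ge1$, are zeros of order two. Let $K_l:=\K_2(\alpha_{\theta_l})>0$. Choose disjoint intervals $\mathcal N_l\subset(1/2,1)$ around them, and smooth bumps $0\le\chi_l\le1$ supported in $\mathcal N_l$ with $\chi_l(\theta_l)=1$.

Take $\Omega_l<1/l$ so small that $\varphi(\Omega_l)\le K_l/4$ and that $(*)$ holds for $F_0$ on $\mathcal N_l$ with $c=K_l/2$. Set $F:=F_0+\sum_l\varepsilon_l\chi_l$. We take the $\varepsilon_l>0$ so small that the series converges in $\mathcal C^\infty$, that \eqref{eq:F} persists, and that $\varepsilon_l\Omega_l^{-j}\le K_l\Omega_l^{\gamma_2}/4$. The only zero of $F$ is $1/2$, and it has infinite order. On $\{\Omega_lt\in\mathcal N_l\}$, the error for $F$ differs by at most $\varepsilon_l\Omega_l^{-j}$ from a $j$-fold primitive of $q(\omega)-F_0(\Omega_lt)$. Thus $E(\Omega_l)\ge K_l\Omega_l^{\gamma_2}/4\ge\varphi(\Omega_l)\Omega_l^{\gamma_2}$.
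\end{proof}

\begin{remark}[Interpretation of Theorem~\ref{thm:main}]
The finite nonsingular orders are those for which \cite[Theorem~1]{agf} finds a $\mathcal C^m$ input, together with $p=2m+2$ for even $m$, where $u^{(m)}$ has a bounded jump. Theorem~\ref{thm:main} assigns an exact cost to every other finite order. For $m\ge1$, item~3 shows that the classification does not extend to infinite order without a further assumption. It also shows that tameness cannot be dropped from item~2 when $p\ge3$. To see this, note that $\gamma_p>\gamma_2$ and repeat the last construction with $(\theta-1/4)^pF_0$ in place of $F_0$.
\end{remark}

\section{Consequences for Motor Commands and Reference Shaping}

\subsection{Bounded motor voltage}

Consider the DC motor of~\cite{agf}, with armature current $i_a$:
\[
J\dot\omega=k_ti_a-B\omega-c_\tau q(\omega),\qquad L_a\frac{di_a}{dt}=V-R_ai_a-k_e\omega .
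\]
Here $B\ge0$ and the other parameters are positive. Eliminating the current gives
\begin{equation}\label{eq:V}
V=b_1\ddot\omega+b_2\dot\omega+b_3\omega+b_4q(\omega)+b_5|\omega|\dot\omega,
\end{equation}
with $b_1=L_aJ/k_t$, $b_2=(L_aB+R_aJ)/k_t$, $b_3=k_e+R_aB/k_t$, $b_4=R_ac_\tau/k_t$, and $b_5=2L_ac_\tau/k_t$.

\begin{corollary}[Error law under a voltage bound]\label{cor:dc}
Define $E(\Omega)$ by \eqref{eq:E}, with the infimum taken over measurable voltages satisfying $|V|\le\overline V$. Let the initial speed and current match the reference. Replace the last condition in \eqref{eq:F} by $b_3\sqrt{|F|}+b_4|F|<\overline V$. Then Theorem~\ref{thm:main} holds with $m=1$ and $\Lambda=\overline V/b_1$.
\end{corollary}

\begin{proof}
Item 1 follows by inserting $\omega=\sigma(f_\Omega)$ in \eqref{eq:V}.

The derivative of $\frac12(k_eJ\omega^2+k_tL_ai_a^2)$ is $k_t(Vi_a-R_ai_a^2)-k_e(B\omega^2+c_\tau|\omega|^3)$, which is negative outside a bounded set. So $\omega=h^2w$ is bounded uniformly in small $\Omega$. In the rescaled variable, put
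\[
v:=w+\frac h{b_1}I\Bigl(b_2w+\frac{b_5}2h^2q(w)\Bigr)+\frac{h^2}{b_1}I^2\bigl(b_3w+b_4h^2q(w)\bigr).
\]
Then $v''=V/b_1\in\U_1$, and $\|v-w\|\le C_Rh\|w\|$ on $[-R,R]$. Hence $(*)$ and the example in item~3 carry over.

For the upper bounds, carry out Steps 2 and 3 with $\hat k=0$, so that $w=v$. As in Step~4, $\dot\omega\to0$ and $\omega-\sigma(f_\Omega)\to0$ uniformly. Thus $V=b_1v''+b_3\sigma(f_\Omega)+b_4f_\Omega+o(1)$. Treating $|F|<c$ and $|F|\ge c$ separately, as in the case $m=0$ of Step~4, gives $|V|\le\overline V$.
\end{proof}

\subsection{Optimal reversal profiles}

The only singular order under a torque bound is $1$. Under a voltage bound, the singular orders are $1$, $2$, and $3$. The lower bound $\kappa_{0,1,0}\ge1/4$ below is due to~\cite{fm}, and the proof for $\kappa_{0,1,1}$ adapts their argument. For $m=1$, we use an alternation argument of the kind known in approximation with a bounded derivative~\cite{pinkus}.

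\begin{proposition}[Exact constants]\label{prop:const}
Let $\rho=1.1130\ldots$ be the root of $3\rho^3-8\rho^2-2\rho+8$ in $(1,2/\sqrt3)$, and let $\beta:=3/(3+\sqrt{6+2\sqrt3})$. Then
\[
\kappa_{0,1,0}=\frac14,\qquad \kappa_{0,1,1}=\frac1{12},
\]
\[
\kappa_{1,1,0}=\frac{\rho\,(4-3\rho^2)^{3/2}}{8\,(\rho^3-\rho)^{4/3}},\qquad
\kappa_{1,2,0}=3-2\sqrt2,\qquad
\kappa_{1,3,0}=\frac{12^{1/4}(\sqrt3-1)}{6}\,\beta^4 .
\]
For $m=0$ and $j\le1$, formula \eqref{eq:kappa} also holds for asymmetric limits, with $\Lambda=\overline u$ if $\alpha>0$ and $\Lambda=\underline u$ if $\alpha<0$.
\end{proposition}

\begin{proof}
Normalize $\alpha=\Lambda=1$, and write $e:=q(\psi)-x^p$.

Let $m=0$. A profile with bounded $Y$ has a zero $\psi(c)=0$, since otherwise $|e|\to\infty$ on a half-line. Replacing $\psi(x)$ by $-\psi(-x)$ if needed, assume $c\ge0$. From $\psi'\le1$ we get $e(c+\tau)\le\tau^2-\tau$ for $\tau\ge0$. So $\|e\|\ge1/4$, and any primitive of $e$ drops by at least $1/6$ on $[c,c+1]$.

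Now take $\psi=x$ for $|x|\le1$ and $\psi=\sigma(x)$ otherwise. Then $\|e\|=1/4$, and a primitive of $e$ has a range of length $1/6$, which we center at zero. This profile has $0\le\psi'\le1$, and the lower bounds used only $\psi'\le1$. The asymmetric case follows.

Let $m=1$ and $j=0$. We construct $\psi$ with the parity of $p$. On an interval $[0,x_2]$, it is a nonnegative parabola with $|\psi''|=1$. The error has opposite extreme values $\pm\kappa$ at points $x_1<x_2$, and $e'(x_2)=0$. For $x\ge x_2$, we set $\psi:=\sqrt{x^p+e(x_2)}$, which gives a $\mathcal C^1$ junction.

\emph{Case $p=1$.} Let $\nu:=\rho^3-\rho$, $b:=\nu^{-1/3}$, and $\psi:=bx-x^2/2$. With $x=b(1+z)$,
\[
e=\tfrac14b^4\bigl[(1-z^2)^2-4\nu(1+z)\bigr].
\]
The critical points solve $z^3-z=\nu$. They are $\rho$ and $z_{1,2}=(-\rho\mp\sqrt{4-3\rho^2})/2\in(-1,0)$, and the latter two define $x_1,x_2$. At a critical point, the bracket equals $1-z^2-3\nu z-4\nu$. Its values at $z_2$ and $z_1$ have sum $\rho(3\rho^3-8\rho^2-2\rho+8)=0$ and difference $\rho(4-3\rho^2)^{3/2}$. So $e(x_2)=-e(x_1)$ is the stated constant. Beyond $x_2$, we have $\psi\ge\psi(x_2)>1.1$ and $|\psi''|=1/(4\psi^3)<1$.

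\emph{Case $p=2$.} Let $b:=\sqrt2-1$, $\psi:=b+x^2/2$, $x_1:=0$, and $x_2^2:=2(1-b)$. Then $e(0)=-e(x_2)=b^2=3-2\sqrt2$. Beyond $x_2$, we have $\psi\ge1$ and $|\psi''|=b^2/\psi^3<1$.

\emph{Case $p=3$.} Let $\psi:=\beta x+x^2/2$. Then $e'=x(x-x_1)(x-x_2)$, with $x_1x_2=2\beta^2$ and $x_1+x_2=3(1-\beta)$. Integration gives
\[
12\,e(x_1)=x_1^3(2x_2-x_1),\qquad 12\,e(x_2)=x_2^3(2x_1-x_2).
\]
By the choice of $\beta$, the number $S:=x_1/x_2+x_2/x_1$ equals $1+\sqrt3$. The sum of the two expressions is $x_1^2x_2^2(2+2S-S^2)=0$, and their difference is $(x_2-x_1)^3(x_1+x_2)$. This gives the stated value of $\kappa=e(x_1)$. Beyond $x_2$, the ratio $\psi/x$ increases from $\beta+x_2/2>1.02$. Hence $0<\psi''=3x(x^3-4\kappa)/(4\psi^3)<3x/(4\psi)<1$.

It remains to prove optimality. The condition $\|e\|\le\kappa'$ reads $\sigma(x^p-\kappa')\le\psi\le\sigma(x^p+\kappa')$, which is convex in $\psi$. A profile $\tilde\psi$ with error $\kappa'<\kappa$ may therefore be taken with the parity of $p$. Let $d:=\tilde\psi-\psi$. For $p=1$, $d$ is convex on $[0,x_2]$, with $d(0)=0$ and $d(x_1)>0>d(x_2)$. For $p=3$, the same holds for $-d$. For $p=2$, $d$ is concave on $[-x_2,x_2]$, with $d(0)<0<d(\pm x_2)$. Each case is impossible.
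\end{proof}

\begin{table}[t]
\centering
\caption{Leading term of the least error as $\Omega\to0$, when the dominant zero has $|f_\Omega(t)|\sim a|t-t_s|^p$, so that $a=|\alpha|\Omega^p$. For torque, $\Lambda$ is the limit in the direction of the reversal. For voltage, $\Lambda=\overline V/b_1$. The last row assumes a tame reference. Decimals are rounded.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Bounded command & Thrust zero & Error in & Leading term & Rate\\
\midrule
torque & linear & thrust & $a^2/(4\Lambda^2)$ & $\Omega^2$\\
torque & linear & output $y$ & $a^3/(12\Lambda^4)$ & $\Omega^3$\\
voltage & linear & thrust & $0.1230\,a^{4/3}\Lambda^{-2/3}$ & $\Omega^{4/3}$\\
voltage & quadratic & thrust & $0.1716\,a^{2}\Lambda^{-2}$ & $\Omega^{4}$\\
voltage & cubic & thrust & $0.0135\,a^{4}\Lambda^{-6}$ & $\Omega^{12}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Reference generation}

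Table~\ref{tab} collects the resulting limits. They bound every controller, including one that knows the reference in advance. The voltage rows describe reversals that are short compared with the electrical time constant $L_a/R_a$.

The profiles also indicate how to modify a linear reversal. Flattening it to a smooth zero of order at least three, as proposed in~\cite{agf}, makes the rotor pass through rest with zero acceleration. In the normalized local problem for a voltage bound, $\psi(c)=\psi'(c)=0$ implies $|q(\psi(c\pm1))|\le1/4$. Then $e(c-1)-e(c+1)\ge3/2$, so
\[
\|e\|\ge3/4>6\,\kappa_{1,1,0}.
\]
Every such flattening thus costs more than six times the least thrust error in that problem. The optimal profile passes through rest at its largest acceleration and switches the sign of the voltage there. The signed quadratic reversals in the revised version of~\cite{agf} also have nonzero acceleration at rest, so this penalty does not apply to them.

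\section{Conclusion}

We extended the classification of reproducible thrust reversals to a calculation of the least tracking error. Under a torque bound, the thrust error is given exactly for every continuous reference. For slowly played smooth references, its leading term is determined for every order of input smoothness, and so is that of every integral of the error. Linear and quadratic singular zeros fix this term whatever the rest of the zero set looks like. Higher orders do so for tame references, but not in general, because an infinitely flat zero can dominate them.

The results concern the symmetric quasi-steady model and have not been tested experimentally. Theorem~\ref{thm:main} is asymptotic, and its upper bound uses feedforward inputs. Closed forms for the remaining constants $\kappa_{m,p,j}$, and the least error attainable without preview, are left open.

\begin{thebibliography}{10}
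\bibitem{agf} A.~Ali, C.~Gabellieri, and A.~Franchi, ``Exact thrust-reversal limits of bidirectional propellers under bounded motor inputs,'' arXiv:2608.06991, 2026. Revised as ``Exact thrust-reversal limits of a bidirectional propeller under bounded motor torque.''
\bibitem{fm} A.~Franchi and M.~Mizzoni, ``Differential realizability of multirotor control allocation at propeller reversals: Redundancy is necessary and the pseudoinverse fails,'' arXiv:2609.13588, 2026.
\bibitem{maier} M.~Maier, ``Bidirectional thrust for multirotor MAVs with fixed-pitch propellers,'' in \emph{Proc. IEEE/RSJ IROS}, 2018.
\bibitem{brescianini} D.~Brescianini and R.~D'Andrea, ``An omni-directional multirotor vehicle,'' \emph{Mechatronics}, vol.~55, pp.~76--93, 2018.
\bibitem{glaeser} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, no.~2, pp.~203--210, 1963.
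\bibitem{bcp} J.-M.~Bony, F.~Colombini, and L.~Pernazza, ``On square roots of class $C^m$ of nonnegative functions of one variable,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5), vol.~9, no.~3, pp.~635--644, 2010.
\bibitem{ks} L.~Korobenko and E.~T.~Sawyer, ``Sum of squares I: scalar functions,'' arXiv:2107.12840, 2021.
\bibitem{dl} R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{pham} H.~Pham and Q.-C.~Pham, ``A new approach to time-optimal path parameterization based on reachability analysis,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~3, pp.~645--659, 2018.
\bibitem{pinkus} A.~Pinkus, ``Best approximations by smooth functions,'' \emph{J. Approx. Theory}, vol.~33, pp.~147--178, 1981.
\end{thebibliography}

\end{document}
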